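# The Price of Lossless Overlapping in Convex Federated Learning: A Geometric-Mean Law for Deterministic Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** Overlapping local training with communication shortens the rounds of federated learning (FL), but the models drift away from those of synchronous training. We ask how fast a protocol can be if it must return the models of $R$ synchronous FedAvg rounds up to error $\varepsilon$. Let $c$ be the local training time per round, $\tau$ the link latency, and $S$ the staleness ceiling. We consider $L$-smooth convex minibatch losses in high dimension, step sizes in $[1/L,2/L]$, and $\varepsilon$ below a small multiple of $1/R$. The cohort is fixed, and its slowest processors and slowest links each carry a constant share of the weight. We prove that the optimal worst-case time per round of deterministic protocols is

$$\Theta\Big(c+\min\Big\{\tau,\ \sqrt{c\tau\ln(1/\varepsilon)}+\tau\sqrt{\ln(1/\varepsilon)/S}\Big\}\Big).$$

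Thus no amount of memory or bandwidth lets such a protocol beat the geometric mean of $c$ and $\tau$ by more than a constant factor. At step size $2/L$, with $R$ polynomial in $\tau/c$, we show that randomized protocols also remain slower than local training by a power of $\tau/c$.

## I. Introduction

In synchronous FL, a device trains for time $c$ and then waits about $2\tau$ for the next global model. When latency dominates, it is idle most of the time. Delayed gradient averaging (DGA) [2] fills this time with further local training and corrects the model when the stale average arrives. Its aim is to bring the time per round down to $c$.

FedEx [1] documents the costs of this idea on heterogeneous devices. Stale updates accumulate in memory, and the models drift. FedEx therefore caps how far a device may run ahead and tunes this *staleness ceiling* experimentally. Its results raise two questions. Is drift a defect of particular correction rules, or is it forced by running fast? And how much speed can a larger ceiling buy?

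We study these questions by requiring overlapping to be *lossless*: the protocol must return the synchronous models up to a small error. It then inherits the behavior of the synchronous run without retuning. The protocol may use any correction rule, recompute any step, and adapt its schedule to the data. Our contributions, all for smooth convex losses in high dimension, are as follows.

- We prove a trade-off between recomputation and sequential communication for every deterministic protocol (Theorem 2). With $D$ exchanges, for $D$ at most a small fraction of $R$, and $W\ge R$ rounds' worth of work, the worst-case drift is at least $\exp(-O(WD/R^2))$.
- We give a matching protocol, FedSweep. Under the conditions in the abstract, this determines the optimal deterministic latency for every ceiling (Theorem 1).
- We deduce that deterministic first-order methods on $P$ processors can reproduce a general convex SGD run at most $O(\sqrt P)$ times faster than serial execution (Corollary 1).
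- We prove a polynomial lower bound for randomized protocols at step size $2/L$ and polynomial horizons (Theorem 3). Its exponent is not claimed to be tight.

## II. Background and Motivations

### A. FL on Heterogeneous Devices

A fixed cohort of $N$ devices has weights $p_n>0$ that sum to one. We write $p(\mathcal G)$ for the weight of a group $\mathcal G$. In round $r$, device $n$ takes $K$ gradient steps of size $\eta$ on its minibatch losses $f_{n,r,1},\dots,f_{n,r,K}:\mathbb R^d\to\mathbb R$. Call the resulting map $\Phi_{n,r}$. From a public point $x_0$, FedAvg [3] computes

$$x_r=\sum_{n=1}^N p_n\Phi_{n,r}(x_{r-1}),\qquad r=1,\dots,R. \tag{1}$$

**Assumption 1** (Losses). Each loss is convex and $L$-smooth, and $1/L\le\eta\le 2/L$. The point $x_0$ and all local models $\Phi_{n,r}(x_{r-1})$ lie in the unit ball.

We call such an instance *admissible*. The unit ball fixes the scale on which error is measured. No similarity between devices or minibatches is assumed.

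Device $n$ can query the value and gradient of any of its own losses at any point. Queries are made one at a time, and each takes time $c_n/K>0$. Devices communicate through a server, with one-way latency $\tau_n$. Put $c=\max_n c_n$ and $\tau=\max_n\tau_n$.

**Assumption 2** (Stragglers). There are disjoint groups $\mathcal A$ and $\mathcal B$, each of weight at least $\beta>0$, with $c_n=c$ on $\mathcal A$ and $\tau_n=\tau$ on $\mathcal B$.

For example, $N\ge2$ identical devices with equal weights satisfy this with $\beta=1/3$. Only the lower bounds use Assumption 2.

### B. Lossless Overlapping

In a *protocol*, the server announces estimates $\hat x_1,\dots,\hat x_R$ in order. Storage, message sizes and arithmetic are unrestricted.

- The protocol is **$\varepsilon$-lossless** if $\|\hat x_r-x_r\|\le\varepsilon$ for all $r$ on every admissible instance.
- It has **staleness ceiling $S$** if a loss of round $r>S$ is queried only after $\hat x_{r-S}$ has been announced.

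Synchronous FedAvg has $S=1$, while $S=R$ imposes no restriction. A FedEx ceiling of $U$ local iterations corresponds to looking about $1+U/K$ rounds ahead.

Let $h^*$ be the infimum of all $h$ such that, in every dimension, some deterministic $\varepsilon$-lossless protocol with ceiling $S$ always finishes by time $Rh$. Throughout, $\Lambda=\ln(1/\varepsilon)$.

### C. Limitations of Existing Analyses

Analyses of overlapping [1], [2], [4], [5] bound the optimization error of a modified recursion. They do not say how closely an arbitrary protocol can follow (1).

Counting exchanges and gradient queries separately does not answer this either. As FedSweep shows, $O(\sqrt{R\Lambda})$ exchanges suffice if work is unlimited. Conversely, $R$ rounds of work suffice if exchanges are unlimited. For large $R$, these two counts are compatible with hiding the latency completely. The challenge is to show that they cannot be attained together.

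## III. FedSweep Design

### A. FedSweep Overview

FedSweep divides training into windows. Each device trains through a whole window without waiting for the server, and uploads one vector per round while it continues to compute. It then repeats the window on the same minibatches, using the server's replies as corrections. We call each pass a *sweep*.

### B. Model Updates with a Staleness Ceiling

For a window length $S_0\le S$, set

$$t=\sqrt{6\Lambda/S_0},\qquad \rho=e^{-2t},\qquad \theta=\frac{1+\rho}{2},\qquad J=1+\big\lceil\sqrt{6\Lambda S_0}\,\big\rceil .$$

Let $z$ be the last announced model, initially $x_0$. Number the rounds of the window from 1, and put $a^1_{n,r}=0$. In sweep $j=1,\dots,J$, device $n$ starts from $u^j_{n,0}=z$ and computes

$$y^j_{n,r}=\Phi_{n,r}(u^j_{n,r-1}),\qquad u^j_{n,r}=\theta y^j_{n,r}+a^j_{n,r},\qquad b^j_{n,r}=\theta y^j_{n,r}-\rho u^j_{n,r}. \tag{2}$$

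It uploads $b^j_{n,r}$, receives the weighted average, and sets

$$a^{j+1}_{n,r}=2\sum_{n'}p_{n'}b^j_{n',r}-b^j_{n,r}. \tag{3}$$

In the last sweep it uploads $u^J_{n,r}$ instead, and the server announces $\sum_n p_nu^J_{n,r}$. Each device stores $O(S_0)$ vectors.

**Proposition 1.** *Under Assumption 1, let $\varepsilon\le1/(2R)$ and $S_0\le R$. FedSweep is $\varepsilon$-lossless, has ceiling $S_0$, and takes time $O\big(\sqrt\Lambda\,(c\sqrt{S_0}+\tau/\sqrt{S_0})\big)$ per round.*

FedSweep saves latency by spending computation and traffic. It does not help when bandwidth is the bottleneck.

## IV. Results & Analysis

### A. The Optimal Latency

**Theorem 1.** *Under Assumptions 1 and 2, let $1\le S\le R$ and $0<\varepsilon\le\beta/(5R)$. Then*

$$h^*=\Theta\Big(c+\min\big\{\tau,\ \sqrt{c\tau\Lambda}+\tau\sqrt{\Lambda/S}\big\}\Big),$$

*where the constants depend only on $\beta$. The lower bound already holds for quadratic losses.*

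### B. Model Drift of Faster Protocols

Divide time into half-open *slots* of length $\tau$, and assign each query to the slot in which it finishes. Within one slot, no new information enters or leaves $\mathcal B$. Give a query by $n\in\mathcal A$ the weight $p_n/(Kp(\mathcal A))$, and give all other queries weight zero. One round of local training by all of $\mathcal A$ then weighs 1.

A **$(D,W)$-procedure** is a deterministic query algorithm with the following properties on every admissible instance.

1. Its queries fall into $D$ slots and weigh at most $W$ in total.
2. Each query is determined by the answers from earlier slots and the earlier answers on its own side. The two sides are $\mathcal B$ and its complement.
3. Its output is determined by all the answers.

A deterministic protocol that finishes by time $T$ is a $(\lfloor T/\tau\rfloor+1,\,T/c)$-procedure.

**Theorem 2.** *Under Assumptions 1 and 2, let $1\le D\le\beta R/256$. Consider a $(D,W)$-procedure that makes at most $Q$ queries in dimension $d\ge Q+6D^2$. For every $x_0$ in the unit ball, there is an admissible quadratic instance on which*

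$$\|\hat x_R-x_R\|\ \ge\ \|x_0\|\exp\Big(-\frac{2048\,D}{\beta R}\Big(1+\min\Big\{\frac{40W}{R},\,D\Big\}\Big)\Big). \tag{4}$$

Fix $\beta$, and suppose a deterministic protocol takes time $h\ge c$ per round, with $Rh\ge\tau$. If $h=o(\sqrt{c\tau})$, the exponent in (4) tends to zero. The worst-case drift is then at least $1-o(1)$, which is no better than always announcing the origin. No correction rule avoids this.

The same inequality limits parallel-in-time training.

**Corollary 1.** *Consider runs $x_r=x_{r-1}-\nabla F_r(x_{r-1})/L$ that stay in the unit ball, where each $F_r$ is convex and $L$-smooth. Suppose a deterministic algorithm always finds $x_R$ within $\varepsilon\le1/2$, in every dimension, using $D$ batches of $P$ simultaneous value and gradient queries. Then $R/D=O(1+\sqrt{P/\Lambda})$.*

### C. Impacts of Different Staleness Ceilings

Take $\beta$ constant and $\tau\ge c\Lambda$. By Theorem 1, the best deterministic lossless speedup over synchronous FedAvg has three regimes.

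| Ceiling | Optimal speedup |
|---|---|
| $S\le\Lambda$ | $\Theta(1)$ |
| $\Lambda\le S\le\tau/c$ | $\Theta(\sqrt{S/\Lambda})$ |
| $S\ge\tau/c$ | $\Theta(\sqrt{\tau/(c\Lambda)})$ |

The smallest ceiling that attains the optimal order is therefore $\Theta(\tau/c)$, the number of training rounds that fit into a round trip.

### D. Impacts of System Heterogeneity

The factors $c$ and $\tau$ multiply even when they belong to different devices. Let $\tau\ge c\Lambda$ and $S=R\ge(\tau/c)^2$. A cohort with training time $c$ and latency $c$ needs time $O(c)$ per round. A cohort with training time $c^2/\tau$ and latency $\tau$ needs $O(c\sqrt\Lambda)$. An equal mixture of the two needs $\Theta(\sqrt{c\tau\Lambda})$.

This matters for participant selection. The lossless cost of a cohort is not the maximum of individual device scores, as the synchronous cost is.

### E. Impacts of Randomization

The adversary behind Theorem 2 reacts to the protocol's queries, so it does not apply to randomized protocols. A different construction does.

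**Theorem 3.** *For every $a\ge1$ there are $\nu=\Omega(1/(a\ln 2a))$ and $\kappa_0$ with the following property. Take two devices with equal weights, training time $c$, latency $\tau$, $K=1$ and $\eta=2/L$. Let $\kappa=\tau/c\ge\kappa_0$ and $\kappa\le R\le\kappa^a$. In sufficiently high dimension, there is a distribution over admissible instances on which every randomized protocol that finishes by time $Rc\kappa^\nu$ has*

$$\Pr\big[\|\hat x_R-x_R\|>1/2\big]\ge0.9 .$$

*No staleness ceiling is imposed.*

At $\eta=2/L$, local training is still nonexpansive. Hence no protocol that relies only on nonexpansiveness can hide latency up to polylogarithmic factors over such horizons.

## V. Conclusion

For smooth convex losses under Assumptions 1 and 2, we determined the optimal latency of deterministic lossless overlapping at every staleness ceiling. The obstruction is a trade-off between recomputation and communication. A polynomial obstruction survives randomization at the largest nonexpansive step size.

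The lower bounds concern distance to the synchronous models on worst-case minibatch sequences. They do not bound the time needed to reach a target loss. We have not determined the optimal randomized exponent, and we claim no randomized lower bound for smaller step sizes. Nonconvex losses and changing cohorts are also outside our results.

## Appendix A. Theoretical Analysis

### A. Preliminaries

A convex $L$-smooth function satisfies [14, Theorem 2.1.5]

$$\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\|\nabla f(x)-\nabla f(y)\|^2/L .$$

Hence gradient steps with $\eta\le2/L$ are nonexpansive, and so is each $\Phi_{n,r}$. In all our hard instances, every loss is minimized at the origin. The models therefore stay in the unit ball.

**Lemma 1** (Slow turning). *Let $e,e'$ be orthonormal, $0<\gamma\le1/2$, and $m\ge4/\gamma$ an integer. There are unit vectors $\xi_1,\dots,\xi_m\in\operatorname{span}(e,e')$ such that*

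$$(I-\gamma\xi_m\xi_m^\top)\cdots(I-\gamma\xi_1\xi_1^\top)\,e=\mu e',\qquad \mu\ge \exp\big(-16/(\gamma m)\big).$$

*Their coordinates in the basis $(e,e')$ depend only on $\gamma$ and $m$.*

*Proof.* Let $x$ be a unit vector in the plane, and let $x^\perp$ be its image under the quarter turn that sends $e$ to $e'$. For $\xi=x\sin\phi-x^\perp\cos\phi$,

$$(I-\gamma\xi\xi^\top)x=(1-\gamma\sin^2\phi)\,x+\gamma\sin\phi\cos\phi\;x^\perp .$$

The tangent of the turning angle is 0 at $\phi=0$ and at least $\gamma/2$ at $\phi=\pi/4$. Since $\tan\frac{\pi}{2m}\le 2/m\le\gamma/2$, some $\phi\in[0,\pi/4]$ turns $x$ by exactly $\pi/(2m)$.

For this $\phi$ we have $\gamma\sin\phi/\sqrt2\le2/m$. The norm is thus multiplied by at least $1-8/(\gamma m^2)\ge\exp(-16/(\gamma m^2))$. Repeat $m$ times. ∎

### B. Proof of Proposition 1

Fix a window with $\|z\|$-independent notation as in (2). Let $x^\circ_r$ and $y^\circ_{n,r}$ be the global and local models of synchronous FedAvg started at $z$, and suppose $\|y^\circ_{n,r}\|\le2$. Because $2\theta-\rho=1$, the values

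$$u=x^\circ_r,\qquad y=y^\circ_{n,r},\qquad a=x^\circ_r-\theta y^\circ_{n,r},\qquad b=\theta y^\circ_{n,r}-\rho x^\circ_r$$

form a fixed point of (2) and (3). Let tildes denote deviations from it, measured in the norm $\|v\|_p^2=\sum_np_n\|v_n\|^2$.

The map in (3) is a reflection in this norm, so $\|\tilde a^{j+1}_r\|_p=\|\tilde b^j_r\|_p$. Expanding $\tilde a=\tilde u-\theta\tilde y$ and $\tilde b=\theta\tilde y-\rho\tilde u$ gives

$$\rho\|\tilde a^j_r\|_p^2-\|\tilde a^{j+1}_r\|_p^2=(1-\rho)\big(\rho\|\tilde u^j_r\|_p^2-\theta^2\|\tilde y^j_r\|_p^2\big). \tag{5}$$

Define $E_r=(1-\rho)\sum_{j=1}^J\rho^{1-j}\|\tilde u^j_r\|_p^2$, so that $E_0=0$. Multiply (5) by $\rho^{-j}$, sum over $j$, and use $\|\tilde y^j_r\|_p\le\|\tilde u^j_{r-1}\|_p$. The left side telescopes, and we obtain

$$E_r\le(\theta^2/\rho)\,E_{r-1}+\|\tilde a^1_r\|_p^2 .$$

Here $\theta^2/\rho=\cosh^2t\le e^{t^2}$. Since $x_r^\circ$ is the weighted mean of $y_r^\circ$,

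$$\|\tilde a^1_r\|_p^2=(1-\theta)^2\|x^\circ_r\|^2+\theta^2\|y^\circ_r-x^\circ_r\|_p^2\le\|y_r^\circ\|_p^2\le4 .$$

Thus $E_r\le4S_0e^{t^2S_0}$. Also $t\ge S_0^{-1/2}$, so $1-\rho\ge1/(2\sqrt{S_0})$. Therefore

$$\|\tilde u^J_r\|_p^2\le\frac{\rho^{J-1}E_r}{1-\rho}\le 8S_0^{3/2}e^{t^2S_0-2t(J-1)}\le8S_0^{3/2}\varepsilon^6\le(\varepsilon/R)^2 .$$

Each announcement is within $\varepsilon/R$ of $x^\circ_r$.

Now induct over windows. Suppose a window follows round $r_0$ and $\|z-x_{r_0}\|\le\varepsilon r_0/R$. Nonexpansiveness gives $\|y^\circ_{n,r}\|\le2$. It also shows that each announcement is within $\varepsilon(r_0+1)/R$ of the true model, which continues the induction.

The total time is at most $\lceil R/S_0\rceil\,J\,(S_0c+2\tau)$, which gives the stated bound. ∎

### C. Proof of Theorem 2

The adversary splits $x_0$ into $D$ orthogonal *tokens*. Each token owns a stretch of rounds that advances at a fixed pace. When the procedure has examined half of that stretch, the adversary uses the remainder to turn the token into a new direction. This shortens the token slightly. We will show that one query contributes little to this shortening, even when summed over all tokens.

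*Step 1: Setup.* Put $v=8\lfloor R/(16D)\rfloor$. Then

$$2Dv\le R,\qquad v\ge R/(4D)\ge64/\beta .$$

Write $x_0=\|x_0\|D^{-1/2}\sum_{i=0}^{D-1}e_i$ with orthonormal $e_i$. Token $i$ has a current direction, initially $e_i$, and a birth slot $s$, initially 0.

All losses start at zero, and the adversary answers each query from the current losses. It will add terms $\frac{\lambda}{2\eta}\langle\xi,x\rangle^2$ with $0<\lambda\le1$ and $\|\xi\|=1$. It adds such a term to a loss only if all earlier queries to that loss are orthogonal to $\xi$. Every answer therefore agrees with the final instance.

A *new direction* is a unit vector orthogonal to all earlier directions, to all queries so far, and to the output once it exists. We use at most $D+2D(D+1)\le5D^2$ directions, so the dimension suffices. In each slot the adversary serves $\mathcal B$ first, which property 2 permits.

*Step 2: When a token fires.* In slot $j$, token $i$ with birth slot $s<j$ has *age* $\ell=j-s$. Its *stretch* consists of the $\ell v$ rounds

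$$(i+s)v+1,\ \dots,\ (i+j)v .$$

A round is *spent* for this token if the queries to it since the end of slot $s$ weigh at least $1/2$. Otherwise it is *fresh*.

The token is tested once after $\mathcal B$ has been served, and again after each later query of the slot. It *fires* as soon as at least half of its stretch is spent, and is not tested again in that slot. After the output, every token fires once more, in an extra slot $D+1$ with no queries. All stretches end by round $2Dv\le R$.

At each firing, at least $\ell v/4$ rounds of the stretch are fresh:

- If the firing follows a query, the previous test failed and at most one round has changed status. So at least $\ell v/2$ rounds are fresh.
- If it occurs at the first test of a slot, or in slot $D+1$, and $\ell\ge2$, the previous test left more than $(\ell-1)v/2\ge\ell v/4$ fresh rounds.
- In the remaining case $\ell=1$ and the whole stretch is fresh.

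*Step 3: What a firing does.* Let $e$ be the token's direction. Put $\gamma=\beta/2$ and $m=\ell v/8\ge4/\gamma$. Choose a new direction $e'$, and assign the $m$ vectors of Lemma 1 for $e\to e'$ to the first $m$ fresh rounds.

In a fresh round, the devices of $\mathcal A$ that have queried all their $K$ losses since slot $s$ weigh less than $p(\mathcal A)/2$. The other devices of $\mathcal A$ form a group $\mathcal G$ with $p(\mathcal G)\ge\gamma$. For each device in $\mathcal G$, add the round's term, with $\lambda=\gamma/p(\mathcal G)$, to one loss not queried since the end of slot $s$. This is allowed, because all queries in slots up to $s$ are orthogonal to both $e$ and $e'$.

At the end of slot $j$, choose a new direction $e''$. Assign the vectors for $e'\to e''$ to the next $m$ rounds that were fresh at the firing. In each of these rounds, add the term to the first loss of every device in $\mathcal B$, with $\lambda=\gamma/p(\mathcal B)$. This is allowed, because all queries by $\mathcal B$ so far preceded the choice of $e'$.

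The token's direction becomes $e''$, and its birth slot becomes $j$.

*Step 4: The synchronous run.* Different tokens use orthogonal subspaces. The successive stretches at which one token fires are disjoint and increasing. Each token thus contributes at most one term per device and round, and every Hessian lies between $0$ and $I/\eta\preceq LI$.

On a token's subspace, a round that carries $\xi$ acts in (1) as $I-\gamma\xi\xi^\top$. Other rounds act as the identity. By Lemma 1, a firing at age $\ell$ multiplies the token's length by at least $\exp(-512/(\beta\ell v))$.

Let $Y_i$ be the sum of $1/\ell$ over the firings of token $i$, and let $\bar Y$ be the mean of the $Y_i$. The output is orthogonal to all final directions. By Jensen's inequality,

$$\|\hat x_R-x_R\|^2\ge\frac{\|x_0\|^2}{D}\sum_i e^{-1024Y_i/(\beta v)}\ge\|x_0\|^2e^{-1024\bar Y/(\beta v)} . \tag{6}$$

*Step 5: Charging firings to queries.* Consider a firing in a slot $j\le D$. The queries to its stretch during slots $s+1,\dots,j$ weigh at least $\ell v/4$. Charging them $4/(v\ell^2)$ per unit of weight therefore pays for the firing's contribution $1/\ell$.

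Now fix a query to round $r$ in slot $j'$, and put $b=\lceil r/v\rceil$. Token $i$ charges it at most once. If it does, both $j'$ and $b-i$ lie in $\{s+1,\dots,j\}$, so $\ell\ge1+|b-i-j'|$. The total charge per unit of weight is thus at most

$$\frac4v\sum_{k\in\mathbb Z}\frac1{(1+|k|)^2}\le\frac{10}{v}.$$

Including the final firings, $\bar Y\le1+10W/(vD)\le1+40W/R$. Also $\bar Y\le1+D$, since a token fires at most once per slot. Substituting these bounds and $1/v\le4D/R$ into (6) proves (4). ∎

### D. Proofs of Theorem 1 and Corollary 1

*Upper bound.* Synchronous FedAvg takes at most $c+2\tau$ per round. If $\tau\ge c$, Proposition 1 with $S_0=\min\{S,\lceil\tau/c\rceil\}$ gives $O(\sqrt{c\tau\Lambda}+\tau\sqrt{\Lambda/S})$. Use the faster of the two.

For the lower bounds, take a lossless protocol with worst-case time $T=Rh$. We may assume $h\le c+2\tau$. This bounds the number of queries, so a sufficiently large dimension can be fixed in advance.

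*(i) Computation.* Run the protocol on zero losses with $\|x_0\|=1$. If $T<Rc/2$, the queries to some round weigh less than $1/2$. Devices of total weight more than $\beta/2$ then have an unqueried loss in that round. Replacing these losses by $\|x\|^2/(2\eta)$ leaves the output unchanged, but moves $x_R$ by more than $\beta/2>2\varepsilon$. Hence $h\ge c/2$.

*(ii) The ceiling.* Put $M=\lfloor(R+S)/(2S)\rfloor$, so that $R/(4S)\le M\le R$. Window $k\le M$ consists of rounds $(2k-2)S+1,\dots,(2k-1)S$. Split the space into $M$ orthogonal blocks, and give $x_0$ norm $M^{-1/2}$ in each. Losses in window $k$ depend only on block $k$. All other losses are zero.

Let $t_k$ be the announcement time of the last model in window $k$, with $t_0=0$. By the ceiling, window $k$ is not queried before $t_{k-1}$. We can therefore choose its losses after those of earlier windows, without changing $t_{k-1}$. There are two ways to do so.

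First, compare zero losses with the choice in which the first loss of each device in $\mathcal B$ is $\|x^{(k)}\|^2/(2\eta)$, where $x^{(k)}$ is block $k$. The resulting models differ by at least $\beta M^{-1/2}>2\varepsilon$. The server cannot distinguish the two choices before $t_{k-1}+\tau$. So one of them forces $t_k-t_{k-1}\ge\tau$.

Second, suppose that

$$D=\Big\lfloor\min\big\{\beta S/256,\ \sqrt{\beta S\Lambda/8192}\big\}\Big\rfloor\ge1 .$$

Run the protocol from $t_{k-1}$ until $t_k$ or until $D$ slots have passed, whichever comes first. Output block $k$ of the announcement, or zero if there is none. With the earlier losses fixed, this is a $D$-slot procedure for an $S$-round problem. Theorem 2 supplies losses on which its error is at least

$$M^{-1/2}e^{-4096D^2/(\beta S)}\ge M^{-1/2}\sqrt\varepsilon>\varepsilon .$$

Losslessness then forces $t_k-t_{k-1}\ge D\tau$.

Each window can thus be made to last $\max\{1,D\}\tau$. Summing over windows gives $T\ge\tau$ and $h=\Omega_\beta(\tau\min\{1,\sqrt{\Lambda/S}\})$.

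*(iii) The geometric mean.* The protocol is a $(D,W)$-procedure with $D\le2T/\tau$ and $W=T/c$. If $D>\beta R/256$, then $h\ge\beta\tau/512$. Otherwise, (4) with $\|x_0\|=1$ and the bound $h\ge c/2$ give

$$\Lambda\le\frac{4096\,h}{\beta\tau}\Big(1+\frac{40h}{c}\Big)\le\frac{4096\cdot42\,h^2}{\beta c\tau}.$$

Hence $h=\Omega_\beta(\min\{\tau,\sqrt{c\tau\Lambda}\})$. Bounds (i), (ii) and (iii) together prove Theorem 1. ∎

For Corollary 1, take two devices with equal weights, $K=1$, $\eta=1/L$, and $F_r=(f_{1,r,1}+f_{2,r,1})/2$. Each batch is simulated by one slot in which both devices make its $P$ queries. This is a $(D,PD)$-procedure with $\beta=1/2$. Put $V=R/D$. By Theorem 2, either $V<512$ or $\Lambda\le4096(1+40P/V)/V$. Since $\Lambda\ge\ln2$, the claim follows. ∎

### E. Blocking Patterns

For Theorem 3, the turns must be placed before the protocol runs. We first solve this placement problem combinatorially.

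A *timetable* with $B$ columns and height $H$ is a sequence of sets $X_1,\dots,X_B\subseteq\{1,\dots,H\}$. Its *width* is $B^{-1}\sum_b|X_b|$. A *pattern* is a set $\Pi\subseteq\{1,\dots,B\}$. A *passage* for $\Pi$ is a sequence of integers

$$j_1\le\dots\le j_{B+1}\le H$$

with $j_b\in X_b$ for $b\le B$ and $j_{b+1}>j_b$ for $b\in\Pi$. The pattern *blocks* the timetable if there is no passage. Supersets of blocking patterns also block.

**Lemma 2.** *Let $q\ge10$ and $i\ge0$ be integers, and let $w>0$. There is a random pattern $\Pi(w,i)$ on $(24q2^q)^i$ columns with at most $w^{3q}(800q)^i$ elements. It blocks each fixed timetable of height $2^{qi}$ and width at most $w$ with probability at least $1/2$.*

*Proof.* If $w<1$, some column is empty, so the empty pattern blocks. If $w\ge1$ and $i=0$, take $\Pi=\{1\}$.

Otherwise, put $\alpha=3q$, $G=2^q$, $M=8\alpha G$ and $w'=(1+1/\alpha)w$. Split the columns into $M$ equal consecutive *strips*. The pattern is the union of the following independent pieces:

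- in every strip, $\alpha$ copies of $\Pi(w'/2,i-1)$;
- $96\alpha$ copies of $\Pi(w',i-1)$, each placed in a uniformly random strip.

Since $\alpha M2^{-\alpha}\le1$, its size is at most

$$(\alpha M2^{-\alpha}+96\alpha)\,(w')^{\alpha}(800q)^{i-1}\le e(1+288q)\,w^\alpha(800q)^{i-1}\le w^\alpha(800q)^i .$$

Fix a timetable, and split its levels into $G$ equal consecutive *bands*. A strip and a band define a *box*, which is a timetable of the size treated at order $i-1$.

Suppose the pattern blocks one box in each of the bands $1,\dots,G$, in strictly increasing strips. Then it blocks the whole timetable. Indeed, by induction on $y$, any passage must lie above band $y$ just after the $y$-th of these strips. For $y=G$ this contradicts $j_{B+1}\le H$.

To find such boxes, discard the strips of width more than $2w$. There remain $M'\ge M/2$ strips, with average width at most $w$. Renumber them consecutively. For $0\le k\le M'-G$, *diagonal* $k$ consists of the boxes in strip $k+y$ and band $y$, for $y=1,\dots,G$.

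Call a diagonal *good* if the widths of its boxes sum to at most $w'$. The diagonals are disjoint and their total width is at most $M'w$. So the number of good diagonals is at least

$$M'-G-\frac{M'w}{w'}=\frac{M'}{\alpha+1}-G\ge G .$$

Call a box *heavy* if its width exceeds $w'/2$. The pieces of the first kind block all non-heavy boxes, except with probability at most $MG2^{-\alpha}=24q2^{-q}<1/4$. If some good diagonal has no heavy box, we are done.

Otherwise, each good diagonal has exactly one heavy box, of width at most $w'$. A retained strip contains at most three heavy boxes. These boxes therefore occupy at least $G/3$ strips, a fraction $1/(24\alpha)$ of all strips. Each piece of the second kind blocks one of them with probability at least $1/(48\alpha)$. All these pieces fail with probability at most $e^{-2}<1/4$.

With probability at least $1/2$, every box of some good diagonal is blocked. ∎

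### F. Proof of Theorem 3

*Step 1: Parameters.* Choose an integer $q\ge10$, of order $a\ln 2a$, such that $(a/q)\log_2(19200q^2)\le1/4$. Set $\nu=1/(8q)$ and $T=Rc\kappa^\nu$. For large $\kappa$, the protocol uses at most

$$D=\lfloor T/\tau\rfloor+1\le2R\kappa^{\nu-1}\le R$$

slots. Let $i$ be the least integer with $2^{qi}\ge D$, and put

$$B=(24q2^q)^i,\qquad m=\lfloor R/(3B)\rfloor,\qquad w=12\kappa^\nu,\qquad Z=w^{3q}(800q)^i .$$

We have $2^{qi}\le2^qD$ and $(19200q^2)^i=O_q(\kappa^{1/4})$. Hence

$$ZB/R=O_q\big(\kappa^{(3q+1)\nu-3/4}\big)=O_q(\kappa^{-1/4}).$$

So for $\kappa\ge\kappa_0$, we have $m\ge\max\{8,R/(6B)\}$ and $e^{-64Z/m}\ge0.9$.

*Step 2: The instance.* Let $\pi$ be the law of $\Pi(w,i)$. Give each pattern $\Pi$ in its support a separate coordinate block of dimension $d_0$. In that block, $x_0$ equals $\sqrt{\pi(\Pi)}\,e_0$ for a public unit vector $e_0$. Extend $e_0$ by a uniformly random orthonormal sequence $e_1,e_2,\dots$, independently across blocks. Choose $\delta>0$ with $(2R+1)\delta\le0.1\min_\Pi\sqrt{\pi(\Pi)}$.

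Each loss is a sum over blocks. Each summand is either zero or of the form

$$\frac{\lambda L}{2}\operatorname{dist}^2(x,C_\xi),\qquad C_\xi=\{x:\ \|x\|\le1,\ |\langle\xi,x\rangle|\le\delta\},\qquad \lambda\in\{\tfrac12,1\},$$

with $\|\xi\|=1$. Such losses are convex and $L$-smooth. On the unit ball of the block, the gradient step differs from $I-2\lambda\xi\xi^\top$ by at most $2\delta$.

In each block the terms form a chain of *links*. Link $g$ moves the token from $e_{g-1}$ to $e_g$, using vectors $\xi$ in their span. Divide the first $3mB$ rounds into $B$ segments of $3m$ rounds.

- Each of the first $m$ rounds of a segment is one link. Both devices use $\xi=(e_{g-1}-e_g)/\sqrt2$ and $\lambda=1$. The corresponding reflection sends $e_{g-1}$ to $e_g$.
- If the segment's index lies in $\Pi$, two more links follow, each of $m$ rounds. The first belongs to device 1 and the second to device 2. Each uses $\lambda=1/2$ and the vectors of Lemma 1 with $\gamma=1/2$.

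All other terms are zero. Let $e_\Pi$ be the last direction of the block. Lemma 1 and nonexpansiveness give

$$\langle x_R,e_\Pi\rangle\ge0.9\sqrt{\pi(\Pi)}-2R\delta . \tag{7}$$

*Step 3: Directions are learned in order.* In each block, declare $e_0$ *known* to both devices. A query to link $g$ is *effective* if the querying device knows $e_{g-1}$. It makes $e_g$ known to that device at once, and to the other device from the next slot on. Each device's known directions form a prefix of the chain.

Consider an ideal run in which, block by block, ineffective queries are answered with $C_\xi$ replaced by the unit ball. Extend the protocol arbitrarily to such answers, and stop it at time $T$.

Any query can be generated by simulating the earlier slots and the querying device's own part of the current slot. In this simulation, a direction need only be sampled when it becomes known. At an ineffective query, neither $e_{g-1}$ nor $e_g$ has been sampled. So $\xi$ is conditionally uniform on the unit sphere of a subspace of dimension at least $d_0-R-1$.

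Let $\bar x$ be the projection of the query's block onto the unit ball. By Markov's inequality,

$$\Pr\big[|\langle\xi,\bar x\rangle|>\delta\big]\le\frac1{\delta^2(d_0-R-1)} .$$

If $|\langle\xi,\bar x\rangle|\le\delta$, then $\bar x$ is also the projection onto $C_\xi$, and the ideal answer is the true answer.

We may project the output onto the unit ball without increasing its error. The same estimate then applies to $\langle\hat x_R,e_\Pi\rangle$ whenever $e_\Pi$ is unknown to both devices at the end. The numbers of queries and blocks do not depend on $d_0$. For large $d_0$, a union bound therefore gives the following with probability at least $0.9$: the real and ideal runs coincide, and $|\langle\hat x_R,e_\Pi\rangle|\le\delta$ for every unknown $e_\Pi$.

*Step 4: Half of the mass remains unknown.* Fix such a run. Among the first $m$ rounds of segment $b$, choose one with the fewest queries. Let $X_b$ be the set of slots in which it is queried. There are at most $2T/c$ queries in all, so this timetable has width at most $2T/(cmB)\le w$. We regard it as having height $2^{qi}\ge D$.

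Suppose $e_\Pi$ becomes known. For each link of that block, take the first slot with an effective query to it. These slots are nondecreasing along the chain. They increase strictly from a link of device 1 alone to the following link of device 2 alone. The slots of the chosen rounds, followed by that of the last link, therefore form a passage for $\Pi$.

The instance contains every pattern in the support of $\pi$, and Lemma 2 holds for every timetable, including this one. Hence the patterns with unknown $e_\Pi$ have total mass at least $1/2$. By (7), each contributes at least $0.64\,\pi(\Pi)$ to the squared error. Thus $\|\hat x_R-x_R\|^2\ge0.32>1/4$. ∎

## Appendix B. Related Work

**FL with overlapping.** DGA [2] introduced delayed corrections for FL, and FedEx [1] added the staleness ceiling that motivates this paper. Recent work treats sparse [4] and decentralized [5] overlapping. Lower bounds and time complexities for distributed optimization [6]–[8] concern reaching a small optimization error. We know of no published matching time bounds for reproducing the FedAvg trajectory.

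**Parallel-in-time computation.** Gonzalez et al. [15] relate the convergence of parallel Newton methods to the stability of a recursion. Araújo et al. [16] apply multigrid in time to gradient methods. Communication-avoiding SGD [17] trades extra work for fewer exchanges in generalized linear models. These works analyze specific methods, some of which use more than first-order queries.

FedSweep adapts the reflections of Peaceman–Rachford splitting [10] and the repeated time windows of optimized waveform relaxation [11]. Its error estimate has the form of Carne's bound for Markov chains [12]. Communication–time trade-offs [18] and square-root slowdowns from latency [19] are known for fixed computation graphs. Our lower bounds allow approximation and arbitrary adaptive queries.

**Lower bound techniques.** Splitting a chain between two machines follows Arjevani and Shamir [6]. Placing information in unqueried components, and using random directions with flat regions, follow Woodworth and Srebro [9]. Lemma 1 is a form of the classical dragging of a vector by projections [13]. The observation behind Lemma 2, that at most one part can hold more than half of the width, also underlies succinct tree codes [20]. The moving stretches with their charging argument, and the blocking patterns, are to our knowledge new.
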